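\documentclass[draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[shortlabels]{enumitem}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\pol}{\boldsymbol{\pi}^{\circ}}

\begin{document}

\title{The Optimal Trade-off Between Worst-Case Delay and Packet Drops in QoS-aware Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station that serves $n$ weighted flows with guaranteed rates must drop packets to keep their delay bounded. Prasad and Sunny gave a policy whose analysis yields an excess drop rate of order $1/d$ at worst-case delay $d$. We determine the best possible excess, including its leading constant. Arrivals and capacities are arbitrary bounded sequences, the capacity is at least $s$ packets per slot, and the bound on each flow's arrivals is at least $2s$. The benchmark is the best clairvoyant schedule that holds at most $hs$ packets and meets the rate guarantees over long windows. Let $d=kh$. In the worst case over weights and guaranteed rates, the least excess that a randomized online policy can ensure is $(1+O(1/k))\,s\,\psi_n(k)$ for large $k$, uniformly in the other parameters. Here $\psi_n(k)$ equals $1/(8k^2)$ for $k\le n/2$, equals $(n-k)/(2kn^2)$ for $n/2\le k\le n$, and vanishes for $k\ge n$. When there are no rate guarantees, a small linear program gives the least excess for every individual weight vector to the same accuracy.
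\end{abstract}

\section{Introduction}

A 5G base station divides a fluctuating transmission capacity among flows with different \emph{Quality-of-Service (QoS)} requirements. Each flow may be promised a share of the capacity, and its packets may wait only for a limited time. Under overload, these promises can be kept only by dropping packets, and some packets are more costly to drop than others.

A larger delay budget helps in two ways. The base station can store more of a burst, and it can wait longer before it decides which packets to give up. We show that almost the whole budget can be used for both purposes at once. The resulting loss decays quadratically in the budget, and no policy can improve its worst-case leading constant.

\subsection{Related Work}

The closest work is that of Prasad and Sunny \cite{PS}, whose problem we study. They minimize the weighted drop rate subject to average service guarantees, using Lyapunov optimization \cite{NeelyBook} and Neely's persistent queues \cite{NeelyWC}. Their policy has a worst-case delay linear in a control parameter, and their near-optimality bound contains terms inversely proportional to that parameter \cite[Props.~4 and 5]{PS}. They give no lower bound. Their proof also needs some regularity of the optimal schedule, which we discuss in Sec.~\ref{sec:model}.

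For general networks with arbitrary inputs, Neely \cite{NeelyUniv} compares the drift-plus-penalty policy with schedules that look a fixed number of slots ahead. Liang and Modiano \cite{LM} use a clairvoyant schedule with bounded peak backlog as the benchmark, and we adopt this idea. Their tracking algorithm replays the best schedule of the preceding window. Forcing a schedule with backlog $B$ to clear in every window can cost order $B$ per window. With delay $d$, this approach therefore gives an excess of order $B/d$.

Faster decay is known under statistical assumptions. Examples are the logarithmic and polylogarithmic delay bounds in \cite{NeelyFast,LIFO,SN}, and the exponential benefit of postponing decisions in stochastic online allocation \cite{XMX}. These results do not cover arbitrary inputs.

Weighted packets with deadlines have also been studied through competitive ratios \cite{Kess,VCJS}, with the same deadlines for the online and offline schedules. Kim \cite{Kim} asks how much extra buffer space or speed makes an online policy optimal. Our question is of this resource-augmentation type. The added resource is delay, the flows have rate guarantees, and we seek the whole trade-off curve.

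\subsection{Our Contributions}

We compare online policies of worst-case delay $d=kh$ with clairvoyant schedules that hold at most $hs$ packets and meet the rate guarantees over long windows. Here $s$ is the minimum capacity of a slot. Define
\begin{equation}\label{eq:psi}
\psi_n(k)=\begin{cases}
1/(8k^2) & \text{if } k\le n/2,\\
(n-k)/(2kn^2) & \text{if } n/2\le k\le n,\\
0 & \text{if } k\ge n.
\end{cases}
\end{equation}
Note that $\psi_n(k)\le 1/(8k^2)$ for all $n$.
\begin{itemize}
\item For $k>2$, we give a randomized online policy that meets the rate guarantees and the delay bound on every bounded input. Its excess drop rate is almost surely at most $(k/(k-2))^2 s\psi_n(k)$. This replaces the order $1/d$ by $1/d^2$, with a constant independent of the number of flows and of the arrival bounds.
\item If a flow may bring $2s$ packets in a slot, we show that for some weights and guaranteed rates no online policy can ensure an excess below $\frac{k-1}{k+3}s\psi_n(k)$. Without rate guarantees, our bounds match within a factor $1+O(1/k)$ for every weight vector.
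\item We recover the near-optimality statement of \cite{PS}, with an explicit error, under weaker conditions than its proof uses. We also prove it for every bounded stationary ergodic input.
\end{itemize}

Sec.~\ref{sec:model} sets up the problem. Sec.~\ref{sec:policy} presents the policy and Sec.~\ref{sec:lower} the lower bound. Sec.~\ref{sec:main} combines them into our main result, Proposition~\ref{prop:main}. Sec.~\ref{sec:end} concludes, and the longer proofs are in the Appendix.

\section{System Model and Problem Formulation}\label{sec:model}

Flow $i\in\{1,\dots,n\}$ has a weight $w_i\in[0,1]$ and a guaranteed share $\alpha_i\ge0$, where $\bar\alpha=\sum_i\alpha_i\le1$. An \emph{input} consists of integers $A_i(t)\in[0,A^{max}]$ and $S(t)\in[s,S^{max}]$ for $t\ge1$, where $s\ge1$ is an integer. We write $[x]^+=\max\{x,0\}$.

The system starts empty. In slot $t$, $A_i(t)$ packets of flow $i$ arrive. A \emph{schedule} allocates integers $S_i(t)\ge0$ with $\sum_iS_i(t)\le S(t)$, sends at most $S_i(t)$ packets of flow $i$, and drops $D_i(t)$ packets of that flow. Its \emph{backlog} $q(t)$ is the total number of packets left at the end of the slot. A packet that arrives in slot $t$ and is sent or dropped in slot $t'$ has \emph{delay} $t'-t$.

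The deficit of flow $i$ on an interval $I$ of slots is
\[
g_i(I)=\sum_{t\in I}\big(\alpha_iS(t)-S_i(t)\big).
\]
The problem of \cite{PS} is to choose a schedule $\sigma$ that solves
\begin{equation}\tag{P1}\label{eq:p1}
\begin{aligned}
&\text{minimize } && D(\sigma)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{i=1}^n w_iD_i(t)\\
&\text{subject to } && \limsup_{T\to\infty}\frac{g_i([1,T])}{T}\le0\quad\forall i,\qquad \lim_{T\to\infty}\frac{q(T)}T=0.
\end{aligned}
\end{equation}
A schedule that satisfies the constraints is \emph{feasible}, and $D^*$ denotes the infimum in \eqref{eq:p1}. An \emph{online policy} acts in slot $t$ using only the input up to that slot and its own random choices. The input does not depend on these choices.

\noindent\textbf{Remark}: \textit{Our conventions differ from those of \cite{PS} in three minor ways. First, packets there can be sent only from the slot after their arrival, which adds one to each delay. Second, an allocation there is always used if packets are waiting. Our policy can comply by sending such a packet early and keeping a placeholder for it, which increases neither delays nor drops. Third, the drops per slot are capped there by a parameter that is at least the arrival bound. Under such a cap, rejected packets can be marked and erased at the permitted pace. Their number stays bounded, so the drop rate and the delays of the sent packets are unchanged.}

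On arbitrary inputs, no policy with bounded delay can approach $D^*$. Take one flow with $w_1=1$ and $S(t)=1$. In round $r=1,2,\dots$, let two packets arrive in each of $r$ slots and none in the next $r$ slots. Sending every packet gives $q(T)=O(\sqrt T)$, so $D^*=0$. A policy with delay at most $d$ sends at most $r+d$ packets of round $r$, so its drop rate is at least $1/2$.

Thus \cite[Prop.~4]{PS} needs an additional hypothesis. Its proof uses two properties of the optimal schedule \cite[Lemmas~7--9]{PS}. The backlog must have a finite time average. For every $\epsilon>0$, so must a queue $Y_i^\epsilon$ with arrivals $\alpha_iS(t)$ and service $S_i(t)+\epsilon$.

We weaken the second property. Call a schedule \emph{steady} if it meets the guarantees over long windows, in the sense that
\begin{equation}\label{eq:steady}
\lim_{\tau\to\infty}\limsup_{T\to\infty}\frac1{T\tau}\sum_{t=1}^T\big[g_i([t,t+\tau))\big]^+=0\qquad\forall i.
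\end{equation}
The second property implies \eqref{eq:steady}, because $g_i([t,t+\tau))\le Y_i^\epsilon(t+\tau)+\epsilon\tau$.

Call a schedule \emph{$B$-bounded} if $q(t)\le B$ for all $t$. For a given input, our benchmark is
\[
D_B=\inf\{D(\sigma):\ \sigma\text{ is feasible, steady and $B$-bounded}\}.
\]
These schedules know the entire input and have no delay constraint. A schedule with delay at most $h$ becomes $hS^{max}$-bounded if it drops on arrival the packets that it will not send. Schedules with unbounded backlog are treated in Proposition~\ref{prop:unres}.

Throughout, $d$ and $B$ are positive integers with $B\le ds$, and
\[
V=ds,\qquad h=\lceil B/s\rceil,\qquad k=V/B,\qquad L=\max\{1,\ d+1-2h\}.
\]
Let $\Gap(w,\alpha)$ be the infimum of all $\epsilon\ge0$ for which some online policy has the following property. On every input, it is feasible, it has delay at most $d$, and its drop rate is almost surely at most $D_B+\epsilon$.

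\section{A Delay-Guaranteed Policy with Deferred Admission}\label{sec:policy}

The policy has three parts. A linear program assigns an admission threshold to each packet value. Virtual queues adjust the values so that the guarantees are met. Finally, a small pool of doubtful packets is kept, and the thresholds are applied to it only once every $L$ slots.

\subsection{Admission Thresholds}

Let $W=\{0=v_0<v_1<\dots<v_m\}\subset[0,1]$ with $m\ge1$, and put $\delta_l=v_l-v_{l-1}$. Call $p\in W$ \emph{interior} if $0<p<v_m$. Let $\chi(p)$ be $1$ for interior $p$ and $0$ otherwise. Consider the following linear program in $\gamma\ge0$, $\theta:W\to[0,V]$ and $\phi:W\to\mathbb R$:
\begin{equation}\tag{P2}\label{eq:lp}
\begin{aligned}
&\text{minimize }\gamma\quad\text{subject to}\quad\theta(0)=0,\quad\theta(v_m)=V,\\
&\theta(p)(p'-p)+B[p-p']^+\le\phi(p')-\phi(p)+\gamma\chi(p)\qquad\forall p,p'\in W.
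\end{aligned}
\end{equation}
Since $V\ge B$, it is feasible with $\phi=0$ and a large $\gamma$. Denote its value by $\gamma(W)$, and put $\gamma(\{0\})=0$. We write
\[
\gamma_n=\sup_{|W|\le n+1}\gamma(W),\qquad W_w=\{0,w_1,\dots,w_n\}.
\]

To interpret \eqref{eq:lp}, regard $p$ as the current price of buffer space. The online policy holds $\theta(p)$ packets at this price. A clairvoyant schedule holds $B$ packets if the price is about to fall, and none otherwise. The left side of the constraint is the advantage of the latter when the price moves to $p'$.

\begin{prop}\label{prop:lp}
\begin{enumerate}[(a)]
\item Problem \eqref{eq:lp} has an optimal solution with nondecreasing $\theta$.
\item $\gamma(W)=0$ if and only if $V\ge mB$.
\item If $k>2$, then $\frac{k-1}{k}V\psi_n(k)\le\gamma_n\le\frac{k}{k-2}V\psi_n(k)$.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:lp}.
\end{IEEEproof}

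\subsection{Virtual Queues}

Time is divided into \emph{frames} of $L$ slots. The frames are grouped into \emph{epochs} $I_1,I_2,\dots$, where $I_r$ has $r$ frames. We use virtual queues for the guarantees as in \cite{NeelyBook,PS}, but update them once per epoch:
\[
Y_i(1)=0,\qquad Y_i(r+1)=[Y_i(r)+g_i(I_r)]^+,\qquad\mu_i(r)=Y_i(r)/r^{3/2}.
\]
In epoch $r$, let $i^*$ be a flow with the largest $\mu_i(r)$. Each packet of flow $i$ receives the \emph{value}
\begin{equation}\label{eq:value}
u_i=[w_i+\mu_i(r)-\mu_{i^*}(r)]^+\in[0,1].
\end{equation}
If all values are zero, every packet of the epoch is dropped and all capacity is allocated to $i^*$. Otherwise, take a nondecreasing optimal $\theta$ for $W=\{0,u_1,\dots,u_n\}$. Draw a fresh uniform $U\in[0,1)$ for the epoch, and put $\rho(x)=\lfloor x+U\rfloor$.

\subsection{Service and Drop Decisions}

The policy keeps a list of \emph{committed items} and a \emph{pool} of undecided packets. A committed item is either a packet or a \emph{filler}, which stands for a unit of capacity that carries no packet. Both collections are empty at the start of an epoch.

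Let $K$ be the current number of committed items. For $1\le l\le m$, let $N_l$ be $K$ plus the number of pool packets of value at least $v_l$. In a frame that begins with $K=Q$, set
\begin{equation}\label{eq:fc}
f=[Q-B]^+,\qquad c=\min\{Q+B,V\}.
\end{equation}
In each slot $t$ of the frame, do the following.
\begin{enumerate}[1)]
\item Put the arrivals of positive value in the pool, and drop the other arrivals.
\item While $K<f+S(t)$, commit a most valuable pool packet, or a new filler if the pool is empty.
\item Serve $S(t)$ committed items, taking packets in order of arrival and fillers last. Serving a packet allocates one unit to its flow and sends it. Serving a filler allocates one unit to $i^*$.
\item While $N_1>c$, drop a least valuable pool packet.
\item If $t$ is the last slot of the frame, compute
\begin{equation}\label{eq:commit}
Q'=\min_{1\le l\le m}\max\{N_l,\ \rho(\theta(v_{l-1}))\}.
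\end{equation}
Commit the $Q'-K$ most valuable pool packets and drop the rest of the pool.
\end{enumerate}
Whatever remains at the end of an epoch is discarded. Packets that arrive together are ordered in any fixed way. We denote this policy by $\pol$.

After Step 3 we have $f\le K\le Q\le c$. Hence Step 4 terminates, and it leaves at most $V$ items in total and at most $c-f\le2B$ in the pool. Step 5 is well defined because $K\le N_m\le Q'\le N_1$.

\noindent\textbf{Remark}: \textit{Step 5 commits pool packets in decreasing order of value for as long as $K$ is below their rounded threshold. This is trunk reservation \cite{Miller}, applied to a batch. The price of a batch is thus set by the backlog that results from it. Implicit updates in online learning have the same feature, and there too it produces a favorable quadratic term \cite{CO}.}

\begin{prop}\label{prop:feas}
On every input and for all random choices, $\pol$ is feasible. Moreover, $g_i([1,T])\le O(T^{3/4})$, and $\mu_i(r)\le C:=(n+1)(1+LS^{max})$ for all $i$ and $r$.
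\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:feas}.
\end{IEEEproof}

\begin{prop}\label{prop:upper}
On every input, almost surely,
\[
D(\pol)\le D_B+\gamma_n/L.
\]
If $\bar\alpha=0$, then $\gamma_n$ can be replaced by $\gamma(W_w)$. If the input is a stationary ergodic process, these bounds hold almost surely even when steadiness is omitted from the definition of $D_B$.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

\subsection{Worst-case Delay}

A packet may spend almost $d$ slots in the pool, and the committed list may need $d$ slots to drain. These two times do not add up. A packet that is committed late overtakes all younger packets, and few packets can be late together.

\begin{prop}\label{prop:delay}
On every input and for all random choices, every packet has delay at most $d$ under $\pol$.
\end{prop}
\begin{IEEEproof}
Suppose that a packet $x$ arrives in slot $t$ and is still present at the end of slot $t+d$. Call $x$ and all packets that precede it \emph{old}. At most $V$ old packets are present at the end of slot $t$, and at least $ds=V$ items are served in slots $t+1,\dots,t+d$. Since $x$ is not among these items, one of them is not an old packet. Let $t'$ be the last of these slots in which such an item is served.

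After Step 3 of slot $t'$, the committed list contains no old packet. So after Step 4 all remaining old packets, including $x$, are in the pool, and there are at most $2B$ of them. The pool is emptied at the end of each frame, so $t<t'\le t+L-1$. This forces $L=d+1-2h$ and $t+d-t'\ge2h$. At least $2hs\ge2B$ items are served in slots $t'+1,\dots,t+d$, and all are old packets. Hence $x$ is served, a contradiction.
\end{IEEEproof}

\section{A Lower Bound for Online Policies}\label{sec:lower}

The dual of \eqref{eq:lp} describes a Markov chain of prices. We turn each price into a short burst of packets with that weight. Each burst of intermediate weight is followed by $d$ slots of the heaviest traffic, so that the policy must decide on the burst before it sees the next price.

\begin{prop}\label{prop:lower}
If $A^{max}\ge2s$, then for all $w$ and $\alpha$,
\[
\Gap(w,\alpha)\ge(1-\bar\alpha)\,\frac{\gamma(W_w)}{d+3h}.
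\]
This holds even if $S(t)=s$ for all $t$ and the online policy is excused from the rate guarantees.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

\noindent\textbf{Remark}: \textit{Deferring decisions is necessary for quadratic decay. For policies that drop packets only on arrival, Appendix~\ref{app:lower} gives the stronger bound $(1-\bar\alpha)\gamma(W_w)/(3h)$. When $B=hs$, $\bar\alpha=0$ and $2<k\le n/2$, this is of order $s/k$ for the worst weights.}

\section{The Optimal Trade-off}\label{sec:main}

\begin{prop}[Main result]\label{prop:main}
Let $A^{max}\ge2s$ and $B=hs$, so that $k=d/h\ge1$.
\begin{enumerate}[(a)]
\item If $k>2$, then
\[
\frac{k-1}{k+3}\,s\,\psi_n(k)\ \le\ \sup_{w,\alpha}\Gap(w,\alpha)\ \le\ \Big(\frac{k}{k-2}\Big)^2s\,\psi_n(k).
\]
\item If $k>2$, then for every weight vector $w$,
\[
\frac{k}{k+3}\cdot\frac{\gamma(W_w)}d\ \le\ \Gap(w,0)\ \le\ \frac{k}{k-2}\cdot\frac{\gamma(W_w)}d.
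\]
\item If the weights are distinct and positive and $\bar\alpha<1$, then $\Gap(w,\alpha)=0$ if and only if $d\ge nh$.
\end{enumerate}
Policy $\pol$ achieves all the upper bounds.
\end{prop}
\begin{IEEEproof}
Propositions~\ref{prop:feas}--\ref{prop:lower} give
\[
\frac{\gamma_n}{d+3h}\le\sup_{w,\alpha}\Gap(w,\alpha)\le\frac{\gamma_n}L,
\qquad
\frac{\gamma(W_w)}{d+3h}\le\Gap(w,0)\le\frac{\gamma(W_w)}L.
\]
Since $L\ge d-2h$, this proves (b). Part (a) follows from Proposition~\ref{prop:lp}(c) and $V=ds$. For (c), Proposition~\ref{prop:lp}(b) gives $\gamma_n=0$ when $d\ge nh$. It gives $\gamma(W_w)>0$ when $d<nh$, and then Proposition~\ref{prop:lower} applies.
\end{IEEEproof}

The policy can also be run without knowing any bound on the backlog of the competing schedule.

\begin{prop}\label{prop:unres}
Let $ds\ge n$, and run $\pol$ with $B=\lfloor ds/n\rfloor$.
\begin{enumerate}[(a)]
\item On every input, almost surely, every feasible steady schedule $\sigma$, with backlog $q(t)$, satisfies
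\[
D(\pol)\le D(\sigma)+S^{max}\limsup_{T\to\infty}\frac1T\,\big|\{t\le T:\ q(t)>ds/n\}\big|.
\]
\item If the input is stationary and ergodic, then $D(\pol)\to D^*$ almost surely as $d\to\infty$.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:unres}.
\end{IEEEproof}

\noindent\textbf{Remark}: \textit{Under the conditions used in the proof of \cite[Prop.~4]{PS}, the optimal schedule is steady and has a finite mean backlog $\bar q$. The error in (a) is then at most $nS^{max}\bar q/(ds)$ by Markov's inequality. It is exponentially small in $d$ if that backlog has an exponential tail, and it is eventually zero if that backlog is bounded.}

\section{Conclusion and Future Work}\label{sec:end}

We found the worst-case cost of a hard delay bound, measured against steady clairvoyant schedules with bounded backlog, within a factor $1+O(1/k)$. The cost decays quadratically in the delay until $k=n/2$ and reaches zero at $k=n$.

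Our policy is randomized, and it uses one delay bound for all flows. Its service deficits are sublinear in time, as \eqref{eq:p1} requires, whereas those in \cite{PS} are bounded. It would be useful to know the trade-off for deterministic policies, for individual delay bounds and for bounded deficits. The value of $\Gap(w,\alpha)$ for a given nonzero $\alpha$ also remains open in general.

\appendices
\setcounter{equation}{0}
\renewcommand\theequation{A.\arabic{equation}}
\section{}

\subsection{Proof of Proposition~\ref{prop:lp}}\label{app:lp}

\textit{Part (a).} Take an optimal solution and define the convex functions
\[
\Theta_p(x)=\phi(p)-\gamma\chi(p)+\theta(p)(x-p)+B[p-x]^+.
\]
The constraints say that $\Theta_p\le\phi$ on $W$. So the convex function $\tilde\phi=\max_p\Theta_p$ is at most $\phi$ on $W$. Replacing $\phi$ by $\tilde\phi$ can only lower each $\Theta_p$, and hence preserves the constraints.

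Next, for each interior $p$, raise $\theta(p)$ to
\[
\min\Big\{V,\ \min_{p'\in W,\,p'>p}\frac{\tilde\phi(p')-\tilde\phi(p)+\gamma}{p'-p}\Big\}.
\]
The constraints with $p'>p$ hold by construction, and those with $p'<p$ only become slacker. The new $\theta$ is nondecreasing because $\tilde\phi$ is convex and $\gamma\ge0$.

\textit{Part (b).} Adding the constraints for $(v_{l-1},v_l)$ and $(v_l,v_{l-1})$ gives $B-\theta(v_l)+\theta(v_{l-1})\le2\gamma/\delta_l$. Summing over $l$,
\begin{equation}\label{eq:chain}
\gamma(W)\ge\frac{mB-V}{2\sum_{l=1}^m1/\delta_l}.
\end{equation}
This is positive if $V<mB$.

If $V\ge mB$, put $\theta(v_l)=lB$ for $l<m$ and $\theta(v_m)=V$. Let $\phi$ have slope $(l-1)B$ on $[v_{l-1},v_l]$. All slopes to the right of a point $p\in W$ are at least $\theta(p)$, and all slopes to its left are at most $\theta(p)-B$. So the constraints hold with $\gamma=0$.

\textit{Part (c).} The case $k\ge n$ follows from (b), so let $k<n$. With $v_l=l/m$ and $m\le n$, \eqref{eq:chain} gives $\gamma_n\ge B(m-k)/(2m^2)$. If $k\ge n/2$, take $m=n$ to obtain $V\psi_n(k)$. If $k\le n/2$, take $m=\lceil2k\rceil$ to obtain
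\[
\gamma_n\ge\frac{Bk}{2(2k+1)^2}\ge\Big(1-\frac1k\Big)\frac B{8k}=\Big(1-\frac1k\Big)V\psi_n(k).
\]

For the upper bound, let $\kappa=V-B>0$ and $\phi(p)=\kappa p^2/2$. Put $\theta(p)=\kappa p+B/2$ for interior $p$. The constraints at $p=0$ read $0\le\phi(p')$. Those at $p=v_m$ read $\kappa(p'-v_m)\le\kappa(p'-v_m)(p'+v_m)/2$, and they hold because $p'\le v_m\le1$. Those at interior $p$ read
\[
\frac B2|p'-p|-\frac\kappa2(p'-p)^2\le\gamma.
\]
Therefore
\begin{equation}\label{eq:quad}
\gamma(W)\le\frac{B^2}{8(V-B)}=\frac{B}{8(k-1)},
\end{equation}
which settles the case $k\le n/2$.

Now let $n/2<k<n$. Both of our constructions are valid for real parameters, and the constraints of \eqref{eq:lp} are homogeneous linear in $(B,V,\theta,\phi,\gamma)$. So solutions can be added. Put $V'=nB-V$ and $B'=2V'/n$. Then $0<B'\le B$, $B'<V'$ and $V-V'=n(B-B')$. Add the solution from (b) for $(B-B',V-V')$ to the quadratic solution for $(B',V')$. For $m\le n$ this gives
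\[
\gamma(W)\le\frac{B'^2}{8(V'-B')}=\frac{nB-V}{2n(n-2)}=\frac n{n-2}V\psi_n(k)\le\frac k{k-2}V\psi_n(k).
\]
\hfill\IEEEQED

\subsection{Proof of Proposition~\ref{prop:feas}}\label{app:feas}

We adapt the argument of \cite[Lemma~4]{PS}. Let $\Sigma_r\le rLS^{max}$ be the total capacity of epoch $r$, and put $b_r=r^{3/2}+rLS^{max}$. The policy allocates all capacity, so $\sum_ig_i(I_r)\le0$. By \eqref{eq:value}, a flow that receives any allocation in epoch $r$ has $Y_i(r)\ge Y_{i^*}(r)-r^{3/2}$.

Suppose that $Y_{i^*}(r)>b_r$. Then each such flow has $Y_i(r)>\Sigma_r\ge-g_i(I_r)$, and every other flow has $g_i(I_r)\ge0$. No update is truncated at zero, so $\sum_iY_i$ does not increase. If instead $Y_{i^*}(r)\le b_r$, then $\sum_iY_i(r+1)\le nb_r+\Sigma_r$. By induction,
\[
\sum_iY_i(r+1)\le(n+1)b_r\le Cr^{3/2}.
\]
In particular, $\mu_i(r)\le C$.

Epoch $R$ ends at time $T_R=LR(R+1)/2$, and $g_i([1,T_R])\le Y_i(R+1)=O(T_R^{3/4})$. The epoch that contains slot $T$ has length $O(\sqrt T)$, so the bound extends to all $T$. Finally, the backlog never exceeds $V$. \hfill\IEEEQED

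\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

We first fix an epoch of $r$ frames, together with its input and its values, not all zero. Let $(\theta,\phi,\gamma)$ be the solution of \eqref{eq:lp} in use. Let $\xi_l(t)$ be the number of arrivals in slot $t$ of value at least $v_l$, minus $S(t)$.

Define a deterministic, real-valued system with $Q_0=0$. In frame $j$, define $f$ and $c$ by \eqref{eq:fc} with $Q=Q_{j-1}$. Start every $N_l$ at $Q_{j-1}$, and put
\begin{equation}\label{eq:reflect}
\begin{aligned}
N_l(t)&=\min\{c,\ \max\{f,\ N_l(t-1)+\xi_l(t)\}\},\\
o_l(t)&=[N_l(t-1)+\xi_l(t)-c]^+.
\end{aligned}
\end{equation}
With $N_1\ge\dots\ge N_m$ evaluated at the end of frame $j$, put
\begin{equation}\label{eq:real}
Q_j=\min_{1\le l\le m}\max\{N_l,\theta(v_{l-1})\},\qquad\Psi_j(z)=\sum_{l=1}^m\delta_l[N_l-z]^+.
\end{equation}
Note that $Q_j\in[N_m,N_1]\subseteq[0,V]$.

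\begin{lem}\label{lem:round}
The expected value dropped by $\pol$ in Steps 1--5 during frame $j$ is
\[
\sum_{t\text{ in frame }j}\ \sum_{l=1}^m\delta_lo_l(t)+\Psi_j(Q_j).
\]
\end{lem}
\begin{IEEEproof}
Consider the integer counts of the policy. Step 2 increases $N_l$ only when the pool has no packet of value at least $v_l$, that is, when $N_l=K$. So it replaces $N_l$ by $\max\{N_l,f+S(t)\}$. Step 3 subtracts $S(t)$. Step 4 drops exactly $[N_l-c]^+$ packets of value at least $v_l$, and Step 5 drops exactly $[N_l-Q']^+$ such packets. Thus the counts obey \eqref{eq:reflect} and \eqref{eq:real}, with $\rho\circ\theta$ in place of $\theta$.

The map $\rho$ fixes integers and commutes with integer shifts, minima and maxima. By induction, the policy's $Q$, $f$, $c$ and $N_l$ are the images under $\rho$ of those of the real system. Since $\rho$ is monotone and $\E\rho(x)=x$, we have $\E[\rho(x)-\rho(y)]^+=[x-y]^+$. The claim follows because a packet of value $v$ contributes $\sum_{l:\,v_l\le v}\delta_l=v$.
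\end{IEEEproof}

\begin{lem}\label{lem:price}
For every frame $j$ and every $y\in W$, there is $p\in W$ such that
\begin{align}
\Psi_j(Q_j)-\Psi_j(z)&\le p(z-Q_j)\qquad\forall z\in\mathbb R,\label{eq:sub}\\
Q_j(y-p)&\le\theta(p)(y-p).\label{eq:side}
\end{align}
\end{lem}
\begin{IEEEproof}
Let $l^-$ and $l^+$ be the numbers of indices $l$ with $N_l>Q_j$ and with $N_l\ge Q_j$, respectively. For $l^-\le l\le l^+$ we have $\Psi_j(z)\ge\sum_{i\le l}\delta_i(N_i-z)$, with equality at $z=Q_j$. So \eqref{eq:sub} holds for $p=v_l$.

An index $l$ that attains the minimum in \eqref{eq:real} has $N_l\le Q_j$, so $l-1\ge l^-$. Hence $\theta(v_{l^-})\le\theta(v_{l-1})\le Q_j$. If $l^+<m$, then $N_{l^++1}<Q_j$, and \eqref{eq:real} forces $\theta(v_{l^+})\ge Q_j$. This also holds if $l^+=m$, since $\theta(v_m)=V$. The point $p$ of $[v_{l^-},v_{l^+}]$ nearest to $y$ therefore satisfies \eqref{eq:side} as well.
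\end{IEEEproof}

For an interval $I$, let $\mathcal S(I)$ be the set of $B$-bounded schedules for the input on $I$ that start and end empty.

\begin{lem}\label{lem:epoch}
The value sent by any $\sigma\in\mathcal S(I_r)$ exceeds the expected value sent by $\pol$ in $I_r$ by at most $r\gamma+2V$.
\end{lem}
\begin{IEEEproof}
It suffices to compare the values dropped. We may assume that $\sigma$ drops packets only on arrival. Let $a_l(t)$ be the number of packets of value at least $v_l$ that it drops in slot $t$. Its backlog satisfies
\begin{equation}\label{eq:comp}
q(t)\ge q(t-1)+\xi_l(t)-a_l(t).
\end{equation}
Let $q_j$ be this backlog at the end of frame $j$, so that $q_0=q_r=0$. Put
\[
e_j=Q_j-q_j,\qquad\bar e_j=\min\{V-B,[e_j]^+\}.
\]

\textit{One frame.} We use the minimality property of two-sided reflection \cite{Harrison}, in a form that we verify directly. In frame $j$, put $z(t)=q(t)+\bar e_{j-1}$. Since $Q_{j-1}-B\le e_{j-1}\le Q_{j-1}$ and $0\le Q_{j-1}\le V$, we have $f\le\bar e_{j-1}\le c-B$. Hence $z(t)\in[f,c]$. By \eqref{eq:reflect} and \eqref{eq:comp},
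\begin{align*}
o_l(t)+[N_l(t)-z(t)]^+&=[N_l(t-1)+\xi_l(t)-z(t)]^+\\
&\le a_l(t)+[N_l(t-1)-z(t-1)]^+.
\end{align*}
At the start of the frame, $N_l-z=e_{j-1}-\bar e_{j-1}$. At its end, $z=Q_j+\bar e_{j-1}-e_j$.

Let $\Delta_j$ be the quantity in Lemma~\ref{lem:round} minus the value that $\sigma$ drops in frame $j$. Sum the last inequality over the frame, and then over $l$ with weights $\delta_l$. For any $p_j$ that satisfies \eqref{eq:sub}, we get
\begin{align*}
\Delta_j&\le\Psi_j(Q_j)-\Psi_j(Q_j+\bar e_{j-1}-e_j)+v_m[e_{j-1}-\bar e_{j-1}]^+\\
&\le p_j(\bar e_{j-1}-e_j)+v_m[e_{j-1}-\bar e_{j-1}]^+.
\end{align*}
Since $e_0=0$ and $e_r\ge0$, it follows that
\[
\sum_{j=1}^r\Delta_j\le\sum_{j=1}^{r-1}E_j,\qquad\text{where }E_j=p_{j+1}\bar e_j-p_je_j+v_m[e_j-\bar e_j]^+.
\]

\textit{Choice of prices.} The $p_j$ appear only in the analysis, so we may choose them backwards in time. Let $p_r\in W$ satisfy \eqref{eq:sub}. Given $p_{j+1}$, put
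\[
y_j=\begin{cases}0&\text{if }e_j<0,\\ p_{j+1}&\text{if }0\le e_j\le V-B,\\ v_m&\text{if }e_j>V-B,\end{cases}
\]
and take $p_j$ from Lemma~\ref{lem:price} with $y=y_j$. In all three cases,
\[
E_j=e_j(y_j-p_j)+\bar e_j(p_{j+1}-y_j).
\]
By \eqref{eq:side}, $0\le q_j\le B$ and \eqref{eq:lp}, the first term satisfies
\[
e_j(y_j-p_j)\le\theta(p_j)(y_j-p_j)+B[p_j-y_j]^+\le\phi(y_j)-\phi(p_j)+\gamma.
\]
The second term is at most $\phi(p_{j+1})-\phi(y_j)$. In the middle case both sides are zero. In the first case $\bar e_j=0$, and this is the constraint of \eqref{eq:lp} for $(0,p_{j+1})$. In the last case $\bar e_j=V-B$, and it is the constraint for $(v_m,p_{j+1})$.

Hence $\sum_j\Delta_j\le(r-1)\gamma+\phi(p_r)-\phi(p_1)$. The constraint for $(p_r,p_1)$ gives $\phi(p_r)-\phi(p_1)\le\gamma+V$. The packets discarded at the end of the epoch have value at most $V$.
\end{IEEEproof}

Lemma~\ref{lem:epoch} is trivially true in an epoch in which all values are zero. We now combine the epochs. A function $\Phi$ on intervals is \emph{superadditive} if $\Phi(I\cup J)\ge\Phi(I)+\Phi(J)$ for adjacent disjoint intervals $I$ and $J$.

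\begin{lem}\label{lem:window}
Let $\Phi$ be superadditive with $|\Phi(I)|\le C'|I|$. For all $\tau,R\ge1$,
\[
\sum_{r=1}^R\Phi(I_r)\ge\frac1\tau\sum_{t=1}^{T_R}\Phi([t,t+\tau))-3C'\tau R.
\]
\end{lem}
\begin{IEEEproof}
Fix a residue modulo $\tau$. The windows $[t,t+\tau)\subseteq I_r$ with $t$ in that residue class cover all but at most $2\tau$ slots of $I_r$. So $\Phi(I_r)$ is at least the sum of $\Phi$ over them, minus $2C'\tau$. Average over the residues. Including the fewer than $\tau$ windows that start in $I_r$ and end outside it changes the average by at most $C'\tau$. Now sum over $r$.
\end{IEEEproof}

Let $X^\sigma(I)$ be the total weight, under $w$, that a schedule $\sigma$ sends during $I$. Let $g^\sigma(I)$ be its vector of deficits. We omit the superscript for $\pol$. Define
\[
H(I)=\min_{\mu\in[0,C]^n}\ \max_{\sigma\in\mathcal S(I)}\big(X^\sigma(I)-\mu\cdot g^\sigma(I)\big).
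\]
Schedules on adjacent intervals can be concatenated, so $H$ is superadditive. Also $|H(I)|\le(1+nC)S^{max}|I|$.

\textit{The policy.} In epoch $r$, with $\mu=\mu(r)$, consider the quantity $X^\sigma(I_r)+\sum_{t\in I_r}\sum_i\mu_iS_i(t)$. It differs from $X^\sigma(I_r)-\mu\cdot g^\sigma(I_r)$ by a term that does not depend on $\sigma$. A unit of capacity contributes at most $u_i+\mu_{i^*}$ to it if the unit carries a packet of flow $i$, and at most $\mu_{i^*}$ otherwise. Under $\pol$, both bounds are equalities.

Let $\Gamma_r$ be the largest value sent by a schedule in $\mathcal S(I_r)$ minus the value sent by $\pol$. Since $\mu(r)\in[0,C]^n$, we obtain
\begin{equation}\label{eq:lag}
X(I_r)\ge H(I_r)-\Gamma_r+\mu(r)\cdot g(I_r).
\end{equation}

Let $\bar\Gamma_r$ be the conditional mean of $\Gamma_r$ given the earlier epochs. By Lemma~\ref{lem:epoch}, $\bar\Gamma_r\le r\gamma_n+2V$. Since $|\Gamma_r|\le rLS^{max}$, the martingale $\sum_r(\Gamma_r-\bar\Gamma_r)/r^2$ is bounded in $L^2$ and converges almost surely. Kronecker's lemma then gives
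\[
\sum_{r\le R}\Gamma_r\le\gamma_nT_R/L+o(T_R).
\]

Squaring the update of the virtual queues gives
\[
-\mu(r)\cdot g(I_r)\le\frac{\|Y(r)\|^2-\|Y(r+1)\|^2+\|g(I_r)\|^2}{2r^{3/2}}.
\]
The terms involving $Y$ have a nonpositive sum over $r\le R$, because $Y(1)=0$ and the denominators increase. The remaining terms sum to $O(R^{3/2})=o(T_R)$. Thus \eqref{eq:lag} yields, almost surely,
\begin{equation}\label{eq:alg}
X([1,T_R])\ge\sum_{r\le R}H(I_r)-\gamma_nT_R/L-o(T_R).
\end{equation}

\textit{The benchmark.} Let $\sigma$ be feasible and $B$-bounded. Keeping its allocations on $I$, and only the packets that both arrive and are sent in $I$, gives a member of $\mathcal S(I)$. This loses weight at most $B$. Hence
\begin{equation}\label{eq:bench}
X^\sigma(I)\le H(I)+B+C\sum_i[g_i^\sigma(I)]^+.
\end{equation}
If $\sigma$ is steady, apply Lemma~\ref{lem:window} to $\Phi=-[g_i^\sigma]^+$. Letting $R\to\infty$ and then $\tau\to\infty$, we get $\sum_{r\le R}[g_i^\sigma(I_r)]^+=o(T_R)$. Summing \eqref{eq:bench} over the epochs gives
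\begin{equation}\label{eq:opt}
X^\sigma([1,T_R])\le\sum_{r\le R}H(I_r)+o(T_R).
\end{equation}

Both backlogs are bounded, and $T_{R+1}-T_R=o(T_R)$. So by \eqref{eq:alg} and \eqref{eq:opt}, the weight dropped by $\pol$ up to any time $T$ exceeds that dropped by $\sigma$ by at most $\gamma_nT/L+o(T)$. The exceptional null set does not depend on $\sigma$. This proves the first claim.

If $\bar\alpha=0$, then $Y(r)=0$ and $u=w$ in every epoch. So $\gamma(W_w)$ can replace $\gamma_n$ throughout.

Finally, let the input be stationary and ergodic. By Kingman's theorem \cite{Kingman}, a superadditive, shift-covariant and linearly bounded function $H$ of such an input satisfies
\[
H([1,T])/T\ \to\ \eta:=\lim_{\tau\to\infty}\E H([1,\tau])/\tau\qquad\text{almost surely}.
\]
So \eqref{eq:bench} and feasibility give $X^\sigma([1,T])\le\eta T+o(T)$. Lemma~\ref{lem:window} and Birkhoff's theorem give $\liminf_R\sum_{r\le R}H(I_r)/T_R\ge\E H([1,\tau])/\tau$ for every $\tau$. Hence \eqref{eq:opt} holds without steadiness. \hfill\IEEEQED

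\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Write $W=W_w$ and $\gamma=\gamma(W)$. We may assume that $\gamma>0$ and $\bar\alpha<1$.

\begin{lem}\label{lem:dual}
There are $M\in(0,3]$ and a stationary Markov chain $(p_j)$ on $W$ such that $\E\chi(p_1)\le1/M$ and
\[
B\,\E[p_1-p_2]^+-V\,\E\big[p_1-\E(p_2\mid p_1)\big]^+\ge\gamma/M.
\]
\end{lem}
\begin{IEEEproof}
Attach multipliers $F(p,p')\ge0$ to the inequalities of \eqref{eq:lp}, and write $F(p)=\sum_{p'}F(p,p')$. The Lagrangian is bounded below in $\phi$ exactly when $F$ is a circulation, that is, when the inflow at each $p$ equals $F(p)$. It is bounded below in $\gamma\ge0$ exactly when $\sum_p\chi(p)F(p)\le1$. Minimizing over $\theta$ and using strong duality, we obtain such an $F$ with
\begin{equation}\label{eq:dual}
B\sum_{p,p'}F(p,p')[p-p']^+-V\sum_p\Big[\sum_{p'}F(p,p')(p-p')\Big]^+\ge\gamma.
\end{equation}

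Set $F(0,0)=F(v_m,v_m)=0$, and subtract $x=\min\{F(0,v_m),F(v_m,0)\}$ from both of these entries. The result is still a circulation, and the left side of \eqref{eq:dual} changes by $(V-B)v_mx\ge0$.

Now one of the two endpoints receives flow only from interior points. The other receives flow only from interior points and from the first endpoint. Hence $F(0)+F(v_m)\le2$, and $M=\sum_pF(p)\le3$. Also $M>0$, since $\gamma>0$. Let $(p_j,p_{j+1})$ have the law $F/M$.
\end{IEEEproof}

\textit{The input.} Let $S(t)=s$, and fix a large integer $J$. The input consists of independent, identically distributed blocks. To form a block, sample $p_1,\dots,p_{J+1}$ from the chain and run the following phases for $j=1,\dots,J$.
\begin{itemize}
\item For $h$ slots, $2s$ packets of weight $p_j$ arrive in each slot. If $p_j=0$, nothing arrives in these slots.
\item If $p_j$ is interior, the phase has $d$ further slots, each with $s$ arrivals of weight $v_m$.
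\end{itemize}
Let $\tau$ be the total length of the phases. The block ends with $d+\tau'$ slots without arrivals, where $\tau'=\lceil(\bar\alpha(\tau+d)+n)/(1-\bar\alpha)\rceil$. By Lemma~\ref{lem:dual}, $\E\tau\le J(h+d/M)\le J(d+3h)/M$. So the mean length of a block is at most
\begin{equation}\label{eq:length}
\frac{J(d+3h)}{M(1-\bar\alpha)}+O(1),
\end{equation}
where the last term does not depend on $J$. Put $\beta_j=p_jhs+\chi(p_j)v_mV$.

\textit{A clairvoyant schedule.} Let $q_0=0$. Let $q_j=B$ if $p_{j+1}<p_j$, and $q_j=0$ otherwise. If $p_j>0$, the schedule sends $s$ packets in every slot of phase $j$. In the first $h$ slots it accepts between $0$ and $2s$ packets per slot, so that its backlog moves monotonically from $q_{j-1}$ to $q_j$. This is possible because $hs\ge B$. It accepts all later arrivals of the phase. If $p_j=0$, it drains its backlog to $q_j=0$.

The weight accepted in phase $j$ is $\beta_j+p_j(q_j-q_{j-1})$. The final backlog is sent in the first $d$ slots after the phases. By summation by parts, the weight sent in the block is at least
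\begin{equation}\label{eq:clair}
\sum_{j=1}^J\big(\beta_j+B[p_j-p_{j+1}]^+\big).
\end{equation}
In the last $\tau'$ slots, the schedule allocates $\lceil\alpha_is(\tau+d+\tau')\rceil$ units to each flow $i$. The choice of $\tau'$ makes this possible. Every block then has nonpositive deficits, and the blocks have bounded length. So the schedule is feasible, steady and $B$-bounded.

\textit{An online policy.} Consider any online policy with delay at most $d$. It is empty at the end of each block. Condition on its random choices and on the earlier blocks.

Let $Z_j$ be the number of packets that arrive by the end of phase $j$ and are sent after it. Then $Z_0=0$ and $Z_j\le V$. Of the packets that arrive in phase $j$, the number ever sent is at most the capacity of the phase plus $Z_j-Z_{j-1}$.

The number $Z_j$ may depend on later prices, so we replace it by one that does not. If $p_j$ is interior, let $P_j$ be the backlog at the end of phase $j$. This backlog consists of arrivals from the last $d$ slots, so $Z_j\le P_j\le V$, and at least $P_j-Z_j$ packets of weight $v_m$ from the phase are lost. Put $P_j=0$ if $p_j=0$, and $P_j=V$ if $p_j=v_m$. In all cases, the weight sent from the arrivals of phase $j$ is at most
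\[
\beta_j+p_j(Z_j-Z_{j-1})-\chi(p_j)(v_m-p_j)(P_j-Z_j).
\]
Moreover,
\[
Z_j(p_j-p_{j+1})-\chi(p_j)(v_m-p_j)(P_j-Z_j)\le P_j(p_j-p_{j+1}).
\]
For interior $p_j$, the right side exceeds the left by $(P_j-Z_j)(v_m-p_{j+1})\ge0$. At the endpoints, the inequality follows from $0\le Z_j\le V$. By summation by parts, the weight sent in the block is at most
\begin{equation}\label{eq:online}
V+\sum_{j=1}^J\big(\beta_j+P_j(p_j-p_{j+1})\big).
\end{equation}

Now $P_j\in[0,V]$ is determined by $p_1,\dots,p_j$. By the Markov property,
\[
\E\,P_j(p_j-p_{j+1})\le V\,\E\big[p_1-\E(p_2\mid p_1)\big]^+.
\]
By \eqref{eq:clair}, \eqref{eq:online} and Lemma~\ref{lem:dual}, the policy's conditional expected excess loss in each block is at least $J\gamma/M-V$.

All block quantities are bounded, so the strong law for martingale differences applies. The clairvoyant schedule's average drop rate converges almost surely, since its blocks are independent and identically distributed. So, almost surely, the policy's drop rate exceeds $D_B$ by at least $J\gamma/M-V$ divided by \eqref{eq:length}. By Fubini's theorem, this holds on some fixed input for almost all random choices of the policy. Letting $J\to\infty$ proves the proposition.

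For the remark in Sec.~\ref{sec:lower}, suppose that the policy drops packets only on arrival. Then $Z_j$ is its backlog at the end of phase $j$, which is determined by $p_1,\dots,p_j$. Omit the $d$ further slots of each phase, and take $\beta_j=p_jhs$ and $P_j=Z_j$. Every phase now has length $h$, and the same argument gives the bound $(1-\bar\alpha)\gamma/(Mh)\ge(1-\bar\alpha)\gamma/(3h)$. \hfill\IEEEQED

\subsection{Proof of Proposition~\ref{prop:unres}}\label{app:unres}

Here $V\ge nB$, so $\gamma_n=0$, and Proposition~\ref{prop:upper} gives $D(\pol)\le D_B$ almost surely.

\textit{Part (a).} Let $\sigma'$ use the allocations of $\sigma$. On arrival, it drops each packet that $\sigma$ never sends, and each packet that $\sigma$ sends in a slot $t$ with $q(t-1)>B$. It sends the other packets when $\sigma$ does.

Suppose that $\sigma'$ holds $B+1$ packets at the end of some slot, and let $t$ be the first slot in which one of them is sent. Then $q(t-1)>B$, contrary to the construction. So $\sigma'$ is $B$-bounded, and it is feasible and steady.

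Up to time $T$, it sends at most $S^{max}|\{t\le T:q(t-1)>B\}|$ fewer packets than $\sigma$. Also $q(T)=o(T)$, and $q(t)>B$ is equivalent to $q(t)>ds/n$. The claim follows from $D_B\le D(\sigma')$.

\textit{Part (b).} Let $\lambda_i=\E A_i(1)$ and $\bar S=\E S(1)$, and let $x$ attain
\[
D^{\mathrm{fl}}=\min\Big\{\sum_iw_i[\lambda_i-x_i\bar S]^+:\ x_i\ge\alpha_i,\ \sum_ix_i=1\Big\}.
\]
For any feasible schedule, pass to a subsequence of times along which its average allocations converge. The limits are at least $\alpha_i\bar S$ and sum to at most $\bar S$. Since its backlog is $o(T)$, its drop rate is at least $D^{\mathrm{fl}}$. So $D^*\ge D^{\mathrm{fl}}$ almost surely.

Conversely, give each successive unit of capacity to a flow that is furthest behind its share $x_i$, counting the current unit in the shares. The lags sum to zero and stay above $-1$. So on every interval, flow $i$ receives at least $x_i$ times the capacity, minus $n$.

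Cut time into blocks of $\tau$ slots. Send the arrivals of each block during the next block as far as these allocations permit, and drop the rest on arrival. This schedule is feasible, steady and $2\tau S^{max}$-bounded. The weight lost from a block that starts at $t$ is at most
\[
\Lambda_\tau(t)=\sum_iw_i\Big[\sum_{t'=t}^{t+\tau-1}\big(A_i(t')-x_iS(t'+\tau)\big)+n\Big]^+.
\]
By Birkhoff's theorem, the average of $\Lambda_\tau$ along each residue class modulo $\tau$ converges almost surely, and the mean of these $\tau$ limits is $\E\Lambda_\tau(1)$. Choosing the best alignment of the blocks gives $D_B\le\E\Lambda_\tau(1)/\tau$ whenever $B\ge2\tau S^{max}$.

By the mean ergodic theorem, $\E\Lambda_\tau(1)/\tau\to D^{\mathrm{fl}}$ as $\tau\to\infty$. Since $D^{\mathrm{fl}}\le D^*\le D(\pol)\le D_B$, the claim follows. \hfill\IEEEQED

\end{document}
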